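# Counting the stable periodic orbits born at a corner of an $EC^r$ vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a periodic orbit of an event-selected $C^r$ vector field that crosses $n\ge2$ surfaces of discontinuity at a single point, where their normals are independent, and meets no other discontinuity. The Bouligand (or B-)derivative of its return map has up to $n!$ linear pieces. We ask how many asymptotically stable orbits that close after exactly $k$ revolutions can coexist nearby when the field is perturbed. Provided no product of $k$ pieces has eigenvalue $1$, we prove that there are at most
$$\frac1{2k}\sum_{\ell\mid k,\ \ell\text{ odd}}\mu(\ell)\,(n!)^{k/\ell},$$
and that this bound is attained in every dimension $d\ge 2k(n-1)+1$. For $k=1$ the bound is $n!/2$, and it is attained in every dimension $d\ge n$ by splitting one exponentially stable orbit. We give applications to piecewise-constant vector fields, mechanical systems, and border-collision bifurcations.

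**Key words.** nonsmooth dynamical system, Bouligand derivative, periodic orbit, multistability, border collision

**AMS subject classifications.** 34A36, 34C25, 37G15, 05A15

## 1. Introduction

Stable periodic orbits are the standard model for gaits, firing patterns, and other rhythms. In a smooth system, a nondegenerate periodic orbit responds to a small change of parameters by moving slightly. Many rhythms, however, involve several discrete events that occur at once, as when several feet land together. A change of parameters then separates the events, and they may separate in any order.

The *event-selected* $C^r$ ($EC^r$) vector fields of Burden, Sastry, Koditschek, and Revzen [1] describe this situation. Their flows have a continuous piecewise-linear first-order approximation, the *B-derivative*, with one piece for each order of the $n$ events. Council, Revzen, and Burden [2] showed that $2^n$ points determine all $n!$ pieces, and that the B-derivative can be evaluated in polynomial time. Since the factorial can be removed from both the description and the computation, it is natural to ask whether it has any dynamical meaning. *How many stable periodic orbits can one orbit with simultaneous events give rise to?*

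We answer this question for orbits with one transversal corner, under a nondegeneracy condition. The answer has two parts: (i) an upper bound for each period, independent of the dimension; and (ii) vector fields that attain the bound, in a dimension proportional to the period times the number of events. In particular, one stable orbit can split into $n!/2$ stable orbits that each close after one revolution. The results are stated in section 2 and applied in section 3. Section 4 collects background, section 5 proves the bound, and section 6 constructs the examples.

For $n=2$ the question belongs to the theory of border-collision bifurcations [15]. Feigin's classification [4] permits at most one stable fixed point on each side of such a bifurcation. Simpson and Meiss [17] developed the underlying determinant identity for cycles whose itineraries differ in one symbol, and Lemma 5.1 adapts this principle to corners. Two-piece maps can have infinitely many stable cycles of unbounded period [14], or any number of chaotic attractors [16]. A halving bound analogous to $n!/2$ is known for threshold-linear networks [3]. Factorially many attractors occur in oscillator arrays, as symmetric copies of a state far from synchrony [19]. The stability of the corner orbit itself is studied in [1, 6]. We know of no earlier sharp count for $n\ge3$, or for $n=2$ at general periods.

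## 2. Count

This section states the results with as little machinery as possible. Stability always refers to the return map.

### 2.1. Differentiable return map

If an orbit crosses surfaces of discontinuity transversally and one at a time, its return map is $C^1$. The same holds for simultaneous transversal crossings in the spring-damper contact model of [2, Sec. 3.2.3]. Let $A$ be the derivative of the return map. If $A^k$ does not have eigenvalue $1$, the implicit function theorem shows that the only nearby fixed point of the $k$th iterate is the continuation of the original orbit.

### 2.2. Simultaneous events

**Definition 2.1** (corner). Following [1], a vector field $F$ is *event-selected* $C^r$ at $\rho$, with $r\ge1$, if there is a $C^r$ map $h=(h_1,\dots,h_n)$ with $h(\rho)=0$ such that, near $\rho$:

1. each $Dh_j\cdot F$ is bounded below by a positive constant;
2. for each $S\subset\{1,\dots,n\}$, the restriction of $F$ to the set where $h_j>0$ for $j\in S$ and $h_j<0$ for $j\notin S$ extends to a $C^r$ vector field $F_S$.

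We write $H_j=h_j^{-1}(0)$, and call $\rho$ a *corner* if $\operatorname{rank}Dh(\rho)=n\ge2$.

**Definition 2.2** (corner family). A *corner family* is a system $\dot x=F(x,\alpha)$, $\alpha\in\mathbb R$, on a $d$-dimensional manifold such that $F(\cdot,0)$ has a periodic orbit $\Gamma$ through a corner $\rho$. We require the augmented field $(F,0)$ to be event-selected $C^r$ at $(\rho,0)$, with $n$ event functions extending those of the corner, and to be $C^r$ near every other point of $\Gamma\times\{0\}$.

Let $P_\alpha$ be the return map on a section through a point of $\Gamma$ other than $\rho$, which we take as the origin. A nearby trajectory crosses the surfaces in some order $\sigma\in S_n$. If two crossings are simultaneous, we allow every compatible order. The order $\sigma$ contributes a matrix $A_\sigma$ to the B-derivative of $P_0$ at the origin.

A word $w=\sigma_0\cdots\sigma_{k-1}$ is an *itinerary* of $x$ if the trajectory from $P_\alpha^t(x)$ crosses in the order $\sigma_t$ for each $t$. We set $A_w=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$. The family is *nondegenerate at period $k$* if
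$$\det(I-A_w)\neq0\quad\text{for every word } w \text{ of length } k.$$
Some such condition is needed, since a smooth orbit with multiplier $1$ can give rise to any number of stable orbits.

A *$k$-cycle* is a periodic orbit of $P_\alpha$ of least period $k$. With $\mu$ the Möbius function, put
$$N(n,k)=\frac1{2k}\sum_{\ell\mid k,\ \ell\text{ odd}}\mu(\ell)\,(n!)^{k/\ell}.\tag{2.1}$$

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $n=2$ | 1 | 1 | 1 | 2 |
| $n=3$ | 3 | 9 | 35 | 162 |
| $n=4$ | 12 | 144 | 2300 | 41472 |

**Theorem 2.3.** *Let a corner family with $n$ surfaces be nondegenerate at period $k$. There is a neighborhood $V$ of the origin that, for all small $|\alpha|$, contains at most $N(n,k)$ asymptotically stable $k$-cycles. If $k=1$ and equality holds, these cycles realize either all the even orders or all the odd orders.*

**Theorem 2.4.** *For all $n\ge2$, $k\ge1$, and $d\ge2k(n-1)+1$, there is a $C^\infty$ corner family with $n$ surfaces in dimension $d$, nondegenerate at period $k$, that has $N(n,k)$ exponentially stable $k$-cycles for every small $\alpha>0$. The same family has $N(n,k/\ell)$ exponentially stable $(k/\ell)$-cycles for every odd divisor $\ell$ of $k$. All these cycles converge to $\Gamma$ as $\alpha\to0$.*

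In particular, in high enough dimension, one family attains the bound at every odd period up to any given limit. For $k=1$ we can reach the smallest dimension in which a corner exists and also make $\Gamma$ stable.

**Theorem 2.5.** *For all $d\ge n\ge2$ there is a $C^\infty$ corner family with $n$ surfaces in dimension $d$, nondegenerate at period $1$, in which $\Gamma$ is exponentially stable and which has $n!/2$ exponentially stable $1$-cycles for every small $\alpha>0$. These converge to $\Gamma$ as $\alpha\to0$.*

In both constructions the jumps of the vector field can be made arbitrarily small. The cycles also survive small changes of the first-order data (Lemma 4.1).

## 3. Applications

The first two applications use a piecewise-linear function $g$ and a vector $b$ constructed in section 6.3. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1$ for the vector of ones. The function satisfies $g(0)=g(\mathbf 1)=0$.

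### 3.1. Piecewise-constant vector field

In a thin tube around the diagonal of the torus $\mathbb R^n/\mathbb Z^n$, consider the phase oscillators
$$\dot x=\mathbf 1+\varepsilon\alpha b+\varepsilon g(\mathbf 1_{S(x)}).\tag{3.1}$$
Here $S(x)=\{j:x_j>0\}$ for $x\in(-\frac14,\frac14)^n$, and $S(x)=\emptyset$ elsewhere. The parameter $\alpha$ detunes the frequencies.

The corner is the one used to prove Theorem 2.5, and the detuning adds a drift $\varepsilon\alpha b$ per revolution. Up to a translation, the first-order return map is therefore the one in that proof. For small $\varepsilon>0$, synchrony is exponentially stable at $\alpha=0$. By Lemma 4.1, every small positive detuning replaces it with $n!/2$ stable phase-locked states, each with its own firing order.

### 3.2. Mechanical systems

Now give each oscillator inertia $M>0$:
$$M\ddot q+\dot q=\mathbf 1+\varepsilon\alpha b+\varepsilon g(\mathbf 1_{S(q)}).$$
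These are $n$ damped rotors whose torques depend on which of them have passed a trigger angle.

Linearize about $q=t\mathbf 1$. Let $y$ be $\delta q$ modulo $\mathbf 1$, and put $p=M(\delta\dot q-\varepsilon\alpha b)$ and $\nu=e^{-1/M}$. By (4.1) below, the corner adds $\varepsilon g(y)$ to $p$ and leaves $y$ unchanged. Between corners, $\dot p=-p/M$. The first-order return map is thus
$$(y,p)\mapsto\Big(y+\varepsilon\alpha b+(1-\nu)\big(p+\varepsilon g(y)\big),\ \ \nu\big(p+\varepsilon g(y)\big)\Big).$$

At $\nu=0$ and $\alpha=1$, this map sends everything into $\{p=0\}$ and acts there as an Euler step for $\dot y=g(y)+b$. For small $\varepsilon$, and then small $M$, it is nondegenerate and inherits the $n!/2$ stable equilibria of that equation. By Lemma 4.1, the bound $n!/2$ is attained by a mechanical system with $n$ degrees of freedom.

### 3.3. Border collisions

**Corollary 3.1.** *A continuous map of a Euclidean space that is affine on each side of a hyperplane has at most $N(2,k)$ asymptotically stable cycles of least period $k$. A homeomorphism of $\mathbb R^{2k}$ of this form attains the bound.*

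The proof is in section 5.3. The numbers $N(2,k)=1,1,1,2,3,5,9,16,\dots$ also count the real quadratic maps $x\mapsto x^2+c$ with a superstable $k$-cycle [10, 11, 18]. In the quadratic family these cycles occur at different parameter values, whereas here that many coexist.

## 4. Background

### 4.1. Selection functions

Fix $\sigma\in S_n$. Starting from the section, follow $F$ to a neighborhood of $\rho$. Then follow $F_\emptyset$ to $H_{\sigma(1)}$, follow $F_{\{\sigma(1)\}}$ to $H_{\sigma(2)}$, and so on, allowing negative times. Finally, return to the section.

By the implicit function theorem, this defines a $C^1$ map $P_\sigma(x,\alpha)$ near $(0,0)$, and $A_\sigma=D_xP_\sigma(0,0)$. The $n-1$ times spent between consecutive surfaces are $C^1$ functions, which we call *gaps*. The true trajectory crosses in the order $\sigma$ exactly when the gaps are nonnegative, and then $P_\alpha=P_\sigma(\cdot,\alpha)$. The return map is continuous and locally Lipschitz [1].

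We write $P_w$ for the composition along a word $w$. Having itinerary $w$ is a closed condition. A point is *untied* if all gaps along its itinerary are positive. In that case its itinerary is unique, and $P_\alpha^k=P_w$ nearby.

The corner enters $A_\sigma$ through the saltation matrix [1, 2]. This is the ordered product of the factors
$$I+\frac{(F_{S\cup\{j\}}-F_S)\,Dh_j}{Dh_j\cdot F_S},\tag{4.1}$$
evaluated at $\rho$, where $S$ is the set of events preceding $j$.

### 4.2. Mean values and degree

We use three standard facts.

- **(F1)** If $G$ is a continuous selection of finitely many $C^1$ maps on a convex set, then $G(x)-G(x')=M(x-x')$, where $M$ lies in the convex hull of their derivatives along the segment [13].
- **(F2)** If $x$ is an asymptotically stable fixed point of a continuous map $P$, then $\mathrm{id}-P$ has degree $1$ on every small ball about $x$ [8].
- **(F3)** A Lipschitz map of degree $1$ on a ball has positive Jacobian determinant on a set of positive measure [5].

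### 4.3. Persistence

Replacing every $P_\sigma$ and every gap by its linear part in $(x,\alpha)$ gives the *first-order return map*. This is the B-derivative of $(x,\alpha)\mapsto P_\alpha(x)$.

**Lemma 4.1.** *Suppose that, at $\alpha=1$, the $k$th iterate of the first-order return map has an untied fixed point $X$ with itinerary $w$, and that $A_w$ has spectral radius less than $1$. Then for small $\alpha>0$ the map $P_\alpha^k$ has an untied, exponentially stable fixed point with itinerary $w$.*

*Proof.* The implicit function theorem gives a solution $x=\alpha X+o(\alpha)$ of $P_w(x,\alpha)=x$. Each of its gaps is a positive multiple of $\alpha$ plus $o(\alpha)$, and $D_xP_w$ is close to $A_w$. ∎

The hypotheses are open conditions on the linear parts of the $P_\sigma$ and of the gaps.

### 4.4. Words

A word is *even* or *odd* according to the product of the signs of its letters. It is *primitive* if it is not a power of a shorter word. A *necklace* is a word up to rotation. Parity, primitivity, and $\det(I-A_w)$ depend only on the necklace.

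There are $(n!)^k/2$ odd words of length $k$, and each is uniquely an odd power of a primitive odd word. Möbius inversion over odd divisors therefore shows that $N(n,k)$ is the number of primitive odd necklaces of length $k$.

## 5. Obstruction

We prove Theorem 2.3 by assigning a different primitive odd necklace to each stable cycle. Throughout, $V$ is a small ball about the origin and $|\alpha|$ is small. By nondegeneracy, we may assume that $\det(I-D_xP_w)$ has the sign of $\det(I-A_w)$ on $V$. We call $w$ *positive* if this sign is positive.

### 5.1. Neighboring itineraries

Two words are *neighbors* if they differ in one letter, and there only by exchanging two consecutive events.

**Lemma 5.1.** *Let $w,w'$ be positive words that are equal or neighbors. If $x,x'\in V$ are fixed by $P_\alpha^k$ and have itineraries $w,w'$, then $x=x'$.*

*Proof.* If $w=w'$, apply (F1) to $\mathrm{id}-P_w$.

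Otherwise, suppose that in some revolution, after the events in a set $S$, the word $w$ prescribes $i,j$ and $w'$ prescribes $j,i$. The compositions $P_w$ and $P_{w'}$ agree up to this stage. Let $t_i,t_j$ be the times at which the current integral curve of $F_S$ meets $H_i,H_j$, and put $\theta=t_j-t_i$.

Since $h_j$ increases along both $F_S$ and $F_{S\cup\{i\}}$, the gap from $H_i$ to $H_j$ has the sign of $\theta$. Hence $\theta(x,\alpha)\ge0$, and symmetrically $\theta(x',\alpha)\le0$. Where $\theta=0$, the step between these two surfaces has zero duration in both compositions, so $P_w=P_{w'}$ there. Consequently
$$G=\begin{cases}\mathrm{id}-P_w,&\theta\ge0,\\ \mathrm{id}-P_{w'},&\theta\le0\end{cases}$$
is continuous and vanishes at both $x$ and $x'$.

Independence of $Dh_i(\rho)$ and $Dh_j(\rho)$ gives $D_x\theta(0,0)\ne0$. Thus $A_w-A_{w'}$ vanishes on a hyperplane and has rank at most one. The determinant is therefore affine, and hence positive, on the segment from $I-A_w$ to $I-A_{w'}$. For small $V$ and $|\alpha|$, the matrix in (F1) is close to this segment and so is invertible. It follows that $x=x'$. ∎

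**Lemma 5.2.** *Every asymptotically stable fixed point $x\in V$ of $P_\alpha^k$ has a positive itinerary.*

*Proof.* Almost everywhere on the set of points with itinerary $w$, the derivatives of $P_\alpha^k$ and $P_w$ agree. By (F2) and (F3), every small ball about $x$ therefore contains a point with a positive itinerary. Some positive word occurs arbitrarily close to $x$, and by closedness it is an itinerary of $x$. ∎

### 5.2. Pairing necklaces

The next lemma carries the pairing of cycles in kneading theory [10, 11, 18] over to the alphabet $S_n$.

Let $\bar\sigma$ be $\sigma$ with its first two events exchanged. Order $S_n$ so that $\sigma$ and $\bar\sigma$ are always consecutive, with the odd one larger. Compare words of equal length at their first differing letter, reversing the comparison if their common prefix is odd. This is a total order.

For a nonempty word $u$, let $\bar u$ be obtained by barring its last letter. Then
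$$u\text{ and }\bar u\text{ are consecutive, and the odd one is larger.}\tag{5.1}$$

Call a word *leading* if it is strictly larger than each of its proper rotations. Leading words are primitive, and every primitive necklace contains exactly one.

**Lemma 5.3.** *If $w$ is even and leading, then $\bar w$ is odd and leading.*

*Proof.* Clearly $\bar w$ is odd. Write $w=uv=v_0u_0$, with $u,v$ nonempty and $|v_0|=|v|$. Since $w$ is leading,
$$v_0u_0>vu\qquad\text{and}\qquad uv>u_0v_0 .$$
In particular, $v\le v_0$ and $u_0\le u$. We have $\bar w=u\bar v=v_0\bar u_0$, so we must show that $v_0\bar u_0>\bar vu$.

This is immediate if $\bar v<v_0$. Otherwise $v\le v_0\le\bar v$, so by (5.1) the word $v$ is even and $v_0\in\{v,\bar v\}$.

If $v_0=v$, cancelling this even prefix from $v_0u_0>vu$ gives $u_0>u$, a contradiction. Hence $v_0=\bar v$, which is odd. Since $w$ is even, $u_0$ is odd, and (5.1) gives $\bar u_0<u_0\le u$. The odd prefix $v_0$ reverses this inequality, so $v_0\bar u_0>v_0u=\bar vu$. ∎

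### 5.3. The bound

*Proof of Theorem 2.3.* For each asymptotically stable $k$-cycle in $V$, use Lemma 5.2 to choose a positive itinerary $w$ of one of its points $x$. The other points of the cycle have the rotations of $w$ as itineraries.

If $w$ were a power of a word of length $p<k$, Lemma 5.1 would give $P_\alpha^p(x)=x$. So $w$ is primitive. The same lemma shows that distinct cycles receive distinct necklaces.

Now replace each even necklace, with leading word $w$, by the necklace of $\bar w$. By Lemma 5.3, these replacements are primitive, odd, and distinct. None of them was already assigned to a cycle, because $w$ and $\bar w$ are neighbors and Lemma 5.1 would force the two cycles to coincide. The stable cycles thus inject into the $N(n,k)$ primitive odd necklaces.

For $k=1$, the chosen itineraries form an independent set in the graph of neighbors on $S_n$. This graph is connected, regular, and bipartite. An independent set containing half the vertices meets every edge, so it is one of the two parity classes. ∎

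*Proof of Corollary 3.1.* Label the two affine pieces by the elements of $S_2$. In Lemma 5.1, take $\theta$ to be the affine function defining the hyperplane, evaluated at the step where the words differ. Continuity of the map gives $\operatorname{rank}(A_w-A_{w'})\le1$. Since $DP_w=A_w$ exactly, Lemmas 5.1 and 5.2 hold on the whole space without any nondegeneracy assumption. The count above then applies.

For sharpness, use the return map constructed in section 6.2 with $n=2$. It has two affine pieces on $\mathbb R^{2k}$, and it is a homeomorphism because it is a small Lipschitz perturbation of an isometry. ∎

## 6. Construction

We first reduce the problem to finding stable equilibria of a piecewise-affine differential equation. We then design one such equation for each of Theorems 2.4 and 2.5. It suffices to treat the smallest stated dimension, since coordinates with $\dot z=-z$ can be appended.

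### 6.1. Realization

Let $\mathcal H=\mathbf 1^\perp\subset\mathbb R^n$, and let
$$\mathcal C_\sigma=\{y\in\mathcal H:y_{\sigma(1)}\ge\dots\ge y_{\sigma(n)}\}.$$
A continuous function on $\mathcal H$ is *order-linear* if it is linear on each $\mathcal C_\sigma$. We extend such functions to $\mathbb R^n$ by orthogonal projection. They are determined by their values at the $2^n$ points $\mathbf 1_S$, as in the Lovász extension [9] and the triangulation of [2].

Let $\mathcal X=\mathcal H\times\mathbb R^{d-n}$, with points $X=(y,z)$. Fix the following data:

- an order-linear map $\Lambda:\mathcal H\to\mathcal X$;
- a linear map $L$ of $\mathcal X$ and a vector $b\in\mathcal X$;
- a linear map $J$ of $\mathcal X$ with $J^k=I$ and $\det J>0$.

Put $g(X)=\Lambda(y)+LX$, with linear pieces $G_\sigma$. The *averaged system* and its pieces are
$$\dot X=\sum_{t=0}^{k-1}J^{-t}\big(g(J^tX)+b\big),\qquad G_w=\sum_{t=0}^{k-1}J^{-t}G_{\sigma_t}J^t.\tag{6.1}$$
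An equilibrium $X$ is *untied with itinerary $w$* if the $y$-component of $J^tX$ is interior to $\mathcal C_{\sigma_t}$ for every $t$.

**Lemma 6.1.** *For every small $\varepsilon>0$ there is a $C^\infty$ corner family in dimension $d$, with jumps of size $O(\varepsilon)$ and a piecewise-linear return map, such that:*

1. *$P_0(X)=J(X+\varepsilon g(X))+O(\varepsilon^2|X|)$;*
2. *the family is nondegenerate at period $k$ if every $G_w$ is invertible;*
3. *each untied equilibrium of (6.1) with itinerary $w$ and $G_w$ Hurwitz gives, for small $\alpha>0$, an untied, exponentially stable fixed point of $P_\alpha^k$ that has itinerary $w$ and is proportional to $\alpha$.*

*Proof.* In $\mathbb R^n\times\mathbb R^{d-n}$, let $v=(\mathbf 1,0)$, so that $\mathcal X=v^\perp$. Take
$$h_j(x)=x_j,\qquad F_S=v+\varepsilon\Lambda(\mathbf 1_S).$$
For small $\varepsilon$ the origin is a corner. The field equals $v$ before the first event and after the last.

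Start from $-v+X$ at time $-1$ and cross the surfaces in the order $\sigma$, meeting $H_j$ at time $-\tau_j$. With $S_i=\{\sigma(1),\dots,\sigma(i)\}$, the position at time $1$ is $v+B_\sigma X$, where
$$B_\sigma X=X+\varepsilon\sum_{i=1}^{n-1}\big(\tau_{\sigma(i)}-\tau_{\sigma(i+1)}\big)\Lambda(\mathbf 1_{S_i})=X+\varepsilon\Lambda_\sigma\tau.$$
Here $\Lambda_\sigma$ is the linear piece of $\Lambda$ on $\mathcal C_\sigma$. The crossing conditions are linear equations in $(y,\tau)$ that reduce to $\tau=y$ at $\varepsilon=0$, so $\tau=(I+O(\varepsilon))y$. For the true order we have $\Lambda_\sigma\tau=\Lambda(\tau)$. The transition map is therefore
$$B(X)=X+\varepsilon\Lambda(y)+O(\varepsilon^2|X|).$$

Since $\det J(I+\varepsilon L)>0$, there is a smooth path of invertible affine maps from the identity to
$$X\mapsto J(I+\varepsilon L)X+\varepsilon\alpha Jb.$$
Choose it constant near its ends, with translation part proportional to $\alpha$. Use the vector field generating this path to close up a thin tube around the segment from $-v$ to $v$. The result is a corner family with return map
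$$P_\alpha(X)=J(I+\varepsilon L)B(X)+\varepsilon\alpha Jb.$$
This proves part 1.

Because $J^k=I$, composing along $w$ gives the linear map
$$P_w(X,\alpha)=X+\varepsilon\Big(G_wX+\alpha\sum_tJ^{-t}b\Big)+O\big(\varepsilon^2(|X|+|\alpha|)\big).$$
In particular, $A_w=I+\varepsilon G_w+O(\varepsilon^2)$, which proves part 2.

Let $X^*$ be an equilibrium as in part 3. Then $P_w(\cdot,\alpha)$ has a fixed point $\alpha(X^*+O(\varepsilon))$, whose iterates along $w$ are $\alpha(J^tX^*+O(\varepsilon))$. Its gaps are thus positive. Since $G_w$ is Hurwitz, $A_w$ has spectral radius less than $1$ for small $\varepsilon$. ∎

### 6.2. Arbitrary period

We make every word the itinerary of an equilibrium, and then stabilize all the odd words with one linear feedback. As in delayed feedback control [12], the feedback vanishes on the orbits it stabilizes.

Let $\operatorname{sort}:\mathcal H\to\mathcal H$ arrange coordinates in decreasing order. It is order-linear, and its piece on $\mathcal C_\sigma$ is an orthogonal map $\Pi_\sigma$ of determinant $\operatorname{sgn}\sigma$.

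Choose an orthogonal map $Q$ of $\mathcal H$ with $\det Q=-1$ such that, for every $\sigma$, the eigenvalue $-1$ of $\Pi_\sigma Q$ has multiplicity at most one. Each of these conditions is open. Each is also dense, because a small rotation in a plane of the eigenspace lowers the multiplicity by two.

Since $\det\Pi_\sigma Q=-\operatorname{sgn}\sigma$, the multiplicity is one for even $\sigma$ and zero for odd $\sigma$. Choose a unit vector $e\in\mathcal H$ orthogonal to none of the resulting eigenlines, and put $E=ee^\top$. For a word $w$, define $O_w$ on $\mathcal H^k$, with indices modulo $k$, by
$$(O_wy)_t=Q\big((I-E)\Pi_{\sigma_t}y_t+E\,\Pi_{\sigma_{t-1}}y_{t-1}\big).$$
This map is orthogonal: it applies the $\Pi_{\sigma_t}$, cyclically shifts the $e$-components, and applies $Q$.

**Lemma 6.2.** *If $w$ is odd, then $-1$ is not an eigenvalue of $O_w$.*

*Proof.* Suppose $O_wy=-y$. Put $u_t=\Pi_{\sigma_t}y_t$ and $a_t=e^\top u_t$. Then
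$$-u_t=\Pi_{\sigma_t}Q\big(u_t+(a_{t-1}-a_t)e\big).\tag{6.2}$$
Comparing norms gives $a_t=\pm a_{t-1}$.

If $\sigma_t$ is even, take the inner product of (6.2) with a $(-1)$-eigenvector of $\Pi_{\sigma_t}Q$. That vector is not orthogonal to $e$, so $a_t=a_{t-1}$.

If $\sigma_t$ is odd and $a_t=a_{t-1}$, then (6.2) forces $u_t=0$, so both numbers vanish. Thus $a_t=-a_{t-1}$ for every odd letter.

Going once around the odd word gives $a_0=-a_0$, so every $a_t$ is zero. By (6.2), each $u_t$ then lies in the $(-1)$-eigenspace of $\Pi_{\sigma_t}Q$ and is orthogonal to $e$. Hence $y=0$. ∎

*Proof of Theorem 2.4.* Fix $c\in\mathcal H$ with strictly decreasing coordinates, and let $\beta>0$. On $\mathcal X=(\mathcal H\times\mathcal H)^k$, with points $X=(y_t,p_t)_{t\in\mathbb Z/k\mathbb Z}$, consider
$$
\begin{aligned}
u_t&=\operatorname{sort}(y_t)-c, &\qquad \hat u_t&=Q\big((I-E)u_t+Eu_{t-1}\big),\\
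\dot y_t&=-y_t+p_t-\hat u_t, & \dot p_t&=-\beta\hat u_t .
\end{aligned}\tag{6.3}
$$

This system has the form (6.1). Take $y=y_0$ and $(JX)_t=X_{t+1}$, and let $g+b$ consist of the term $-y_0+p_0$ together with all terms containing $u_0$. The blocks permuted by $J$ have even dimension, so $\det J=1$. The dimension of the family is $d=\dim\mathcal X+1=2k(n-1)+1$.

For every word $w$, the point $y_t=p_t=\Pi_{\sigma_t}^{-1}c$ is an untied equilibrium with itinerary $w$, and
$$G_w=\begin{pmatrix}-I-O_w&I\\-\beta O_w&0\end{pmatrix}.$$
The eigenvalues of $G_w$ are the roots of
$$s^2+(1+\lambda)s+\beta\lambda=0,$$
where $\lambda$ runs over the eigenvalues of $O_w$. Since $|\lambda|=1$, no root is zero.

If $w$ is odd, then $\lambda\ne-1$ by Lemma 6.2. For small $\beta$ the roots are
$$-(1+\lambda)+O(\beta)\qquad\text{and}\qquad-\frac{\beta\lambda}{1+\lambda}+O(\beta^2).$$
Both have negative real part, because $\operatorname{Re}(1+\lambda)>0$ and $\operatorname{Re}\frac{\lambda}{1+\lambda}=\frac12$. There are finitely many words, so one choice of $\beta$ makes $G_w$ Hurwitz for every odd $w$.

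Lemma 6.1 now gives a family, nondegenerate at period $k$, with an untied, exponentially stable fixed point of $P_\alpha^k$ for each odd word. Such a point and its itinerary determine each other, so they have the same least period. For odd $\ell\mid k$, the $\ell$th powers of the primitive odd necklaces of length $k/\ell$ therefore give $N(n,k/\ell)$ distinct stable cycles of that period. ∎

### 6.3. Period one in the least dimension

With $d=n$ there is no room for the variables $p_t$. We instead make the dynamics collapse onto a curve on which stable and unstable equilibria alternate. Each new coordinate sweeps back and forth across the earlier ones, as in the "plain changes" enumeration of permutations [7].

Use the coordinates $\xi_j=y_j-y_1$ on $\mathcal H$, so that $\xi_1=0$. A function of $\xi_1,\dots,\xi_j$ is *order-affine* if it is an order-linear function of these variables plus a constant. A point is untied if $\xi_1,\dots,\xi_j$ are distinct.

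**Lemma 6.3.** *There are order-affine functions $T_j,\varphi_j$ of $\xi_1,\dots,\xi_j$ and constants $K_j>0$, for $j\ge2$, with the following properties. Along the curve $\gamma_j(s)$ defined by*
$$\xi_2=s,\qquad \xi_{i+1}=K_iT_i\quad(2\le i<j),$$
*we have:*

1. *$T_j<\varphi_j$;*
2. *as $s\to\pm\infty$, $T_j\to-\infty$ and $\varphi_j\to\pm\infty$;*
3. *at untied points, $T_j$ has at least $j!/2$ zeros of positive slope and $j!/2$ of negative slope, and $\varphi_j$ has at least $j!/2$ zeros of positive slope.*

*Proof.* Start with $T_2=\frac12-|\xi_2|$ and $\varphi_2=\xi_2+1$. Given stage $j$, select zeros as in property 3. Let $m_1\le\dots\le m_j$ be $\xi_1,\dots,\xi_j$ in increasing order, write $\zeta=\xi_{j+1}$, and define
$$\varphi_{j+1}=\varphi_j+\sum_{i=1}^j(-R)^i(\zeta-m_i)^+,\qquad T_{j+1}=\varphi_{j+1}-(m_1-\zeta)^+-\delta .$$
These functions are order-affine, and property 1 holds for any $\delta>0$.

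At each of the $j!$ selected zeros of $T_j$ we have $\varphi_j>0$. Choose $\delta$ smaller than all these values. Over each such zero, consider the vertical line on which only $\zeta$ varies. For large $R$, both new functions have sign $(-1)^{i-1}$ at $\zeta=m_i$ and sign $(-1)^j$ for large $\zeta$. Each therefore has a simple zero in each of the $j$ open intervals above $m_1$. The function $T_{j+1}$ has one more simple zero below $m_1$.

As $K_j\to\infty$, the nearby arc of $\gamma_{j+1}$, parametrized by $\zeta$, converges to this vertical line on bounded intervals. The zeros just found therefore persist and remain untied. On half of these $j!$ arcs $\zeta$ increases with $s$, and on the other half it decreases. Thus $T_{j+1}$ has $(j+1)\,j!/2$ zeros with each sign of slope, and $\varphi_{j+1}$ has $j\cdot j!/2$ zeros of positive slope with $\zeta>m_1$.

At the selected zeros of $\varphi_j$ we have $T_j<0$. For large $K_j$, the curve satisfies $\zeta<m_1$ there, so $\varphi_{j+1}=\varphi_j$ nearby. This supplies the remaining $j!/2$ zeros and proves property 3.

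Finally, all these functions are piecewise affine in $s$. For large $|s|$ we therefore have $T_j\le-c|s|$ with $c>0$, while $m_1$ and $\varphi_j$ are $O(|s|)$. If $K_j$ is large, then $\zeta<m_1$ on both ends of the curve. There $\varphi_{j+1}=\varphi_j$ and $T_{j+1}\to-\infty$, which proves property 2. ∎

For example, when $n=3$ the choices $R=4$ and $K_2=10$ give $\varphi_3$ the values $\frac49,-\frac32,61,-\frac4{11},\frac32$ at the five successive ties along the curve.

*Proof of Theorem 2.5.* Take $k=1$, $J=I$, $L=0$, and $\mathcal X=\mathcal H$. For $\eta>0$, let $\dot y=g(y)+b$ be the system
$$\dot\xi_2=-\eta\,\varphi_n,\qquad\dot\xi_{j+1}=K_jT_j-\xi_{j+1}\quad(2\le j<n),\tag{6.4}$$
where $b$ collects the constant terms.

*Stable equilibria.* Every zero of $\varphi_n$ on $\gamma_n$ is an equilibrium. At an untied zero, the Jacobian for $\eta=0$ is triangular with eigenvalues $0,-1,\dots,-1$. Its right null vector is $\gamma_n'$ and its left null vector is $d\xi_2$. For small $\eta$, the simple eigenvalue $0$ therefore moves to
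$$-\eta\,(\varphi_n\circ\gamma_n)'+O(\eta^2).$$
Lemma 6.3 thus gives $n!/2$ untied equilibria with Hurwitz Jacobians.

*Stability of the origin for $\dot y=g(y)$.* A superscript $0$ will indicate that all constant terms have been dropped. The curve $\gamma_n^0$ consists of the two asymptotic rays of $\gamma_n$. Property 2 of Lemma 6.3 gives
$$\operatorname{sign}(s)\,\varphi_n^0(\gamma_n^0(s))\ge c|s|\qquad\text{for some } c>0.$$

Put $\Delta=\xi-\gamma_n^0(\xi_2)$ and $\|\Delta\|=\sum_{j\ge3}\kappa^j|\Delta_j|$. Each $T_j^0$ is Lipschitz and depends only on the coordinates up to $j$. For small $\kappa>0$ there is therefore a constant $C$, independent of $\eta$, such that along solutions, almost everywhere,
$$\frac d{dt}\|\Delta\|\le-\tfrac12\|\Delta\|+C\eta\big(|\xi_2|+\|\Delta\|\big),\qquad\frac d{dt}|\xi_2|\le-c\eta|\xi_2|+C\eta\|\Delta\|.$$
The function $W=\|\Delta\|+(2C/c)|\xi_2|$ is Lipschitz, positively homogeneous, and positive away from the origin. For small $\eta$ it satisfies $\dot W\le-c'W$ with $c'>0$.

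*Passing to the family.* Subtract a small multiple of $y$ from $g$, if necessary, to make every $G_\sigma$ invertible. This preserves the untied Hurwitz equilibria and, with a smaller $c'$, the inequality for $W$. By Lemma 6.1, the resulting family is nondegenerate at period $1$ and has $n!/2$ exponentially stable $1$-cycles for small $\alpha>0$.

By part 1 of that lemma, $P_0$ differs from the time-$\varepsilon$ flow of $g$ by $O(\varepsilon^2|y|)$. Hence $W\circ P_0\le(1-c'\varepsilon/2)W$ for small $\varepsilon$, and $\Gamma$ is exponentially stable. ∎

## 7. Conclusion

Near a periodic orbit with one transversal corner that is nondegenerate at period $k$, the largest number of coexisting asymptotically stable $k$-cycles, taken over all dimensions, is $N(n,k)$. The factorial that [2] removes from the description of the B-derivative thus remains in the dynamics: $2^n$ limiting values of a vector field can produce $n!/2$ stable rhythms from one. For $k\ge2$, we have not determined the least dimension that attains the bound, or whether the bound can be attained when the unperturbed orbit is stable.
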